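# Differentially Private and Fair Learning Beyond the Exponent 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a fair classifier requires demographic data, and these data often have to stay private. Lowy, Gupta and Razaviyayn (2023) gave an $(\epsilon,\delta)$-differentially private (DP) algorithm for a nonconvex fair learning objective. With $n$ samples and $d$ parameters, its expected squared gradient norm is $\widetilde O(\sqrt d/(\epsilon n))$. Later work on private nonconvex optimization reached $\widetilde O((\sqrt d/(\epsilon n))^{4/3})$ and, in exponential time, $\widetilde O(d^{4/3}/(\epsilon n)^2)$. We prove the bound $\widetilde O(\min\{d^{5/4}/(\epsilon n)^2,\ 1/(\epsilon n)\})$ under DP for the sensitive attributes. More generally, we treat smooth nonconvex-strongly concave min-max problems under ordinary DP on a finite data universe $\mathcal Z$. There we find a point with gradient norm $\widetilde O((\sqrt d/(\epsilon n))^{3/4}\log^{1/8}|\mathcal Z|)$. The best earlier exponent was $2/3$, even for plain minimization. Our main tool is a composition theorem for computations that make many Gaussian queries but release a short output. The resulting algorithm takes exponential time.

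## 1 Introduction

A learner who wants predictions to be independent of race or gender has to use these attributes in training, and the trained model may then reveal them. Jagielski et al. (2019) proposed to prevent this by requiring differential privacy for the sensitive attributes.

Lowy, Gupta and Razaviyayn (2023), henceforth LGR, studied this requirement for the FERMI objective. FERMI is an empirical loss plus a penalty on the dependence between predictions and attributes. Their main theorem (Theorem 3.4) says that noisy gradient descent-ascent achieves
$$\mathbb E\|\nabla\mathrm{FERMI}(\hat\theta)\|^2=O\big(\sqrt{d\ln(1/\delta)}/(\epsilon n)\big).$$

Variance reduction improves the gradient norm to $\widetilde O((\sqrt d/(\epsilon n))^{2/3})$, both for minimization (Arora et al., 2023; Tran and Cutkosky, 2022) and for min-max problems (Zhang et al., 2025). Xu et al. (2026) still report this as the best known first-order rate. Lowy, Ullman and Wright (2024) improved it for $d<\epsilon n$ by starting the same iteration from a point chosen by the exponential mechanism. They suggested that further progress may need a different kind of algorithm. All of these methods pay for the privacy of every iterate, although only one point is returned.

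**Our Contributions:** We hide most of the iterates and prove that this lowers the privacy cost by a polynomial factor.

1. *A better rate for private fair learning.* Under DP for the sensitive attributes, we obtain squared gradient norm $\widetilde O(d^{5/4}/(\epsilon n)^2)$ (Theorem 3.3).
2. *The exponent $3/4$ on finite universes.* The method applies to every smooth nonconvex-strongly concave min-max problem, with all features private (Theorem C.2). It rests on a new composition theorem (Theorem 3.2).
3. *The optimal rate in high dimension.* A polynomial-time algorithm removes the factor $\sqrt d$ from the bound of LGR. This is optimal up to $\sqrt{\ln(1/\delta)}$ when $d\ge\epsilon n$ (Theorem 3.4). This part adapts ideas of Ghazi et al. (2024).

| Reference | Problem | Private data | Squared gradient norm |
|---|---|---|---|
| LGR | FERMI, min-max | attributes or all | $\sqrt d/(\epsilon n)$ |
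| Arora et al.; Zhang et al. | minimization; min-max | all | $(\sqrt d/(\epsilon n))^{4/3}$ |
| Lowy, Ullman and Wright † | minimization, bounded search region | all | $d^{4/3}/(\epsilon n)^2$ |
| **Theorem 3.3(a)** † | FERMI | attributes | $d^{5/4}/(\epsilon n)^2$ |
| **Theorem C.2** † | min-max | all | $H^{1/4}(\sqrt d/(\epsilon n))^{3/2}$ |
| **Theorem C.2** † | min-max, bounded loss | all | $H^{1/4}d^{5/4}/(\epsilon n)^2$ |
| **Theorem 3.4(a)** | FERMI | attributes | $1/(\epsilon n)$ |
| **Theorem 3.4(b)**, lower bound | FERMI | attributes | $\min\{d,\epsilon n\}/(\epsilon n)^2$ |

*Table 1: Rates up to logarithmic factors. $H$ is the logarithm of the size of the data universe. A dagger marks exponential running time.*

## 2 Problem Setting and Preliminaries

The data set consists of records $(x_i,s_i,y_i)$, $i\in[n]$, with features $x_i\in\mathcal X$, sensitive attribute $s_i\in[k]$ and label $y_i\in[l]$. A model $\theta\in\mathbb R^d$ predicts label $j$ on input $x$ with probability $\mathcal F_j(x,\theta)$. Its empirical loss is $\widehat{\mathcal L}(\theta)=\frac1n\sum_i\ell(\theta,x_i,y_i)$. Put
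$$P_{jr}(\theta)=\frac1n\sum_{i:s_i=r}\mathcal F_j(x_i,\theta),\qquad P_j(\theta)=\sum_rP_{jr}(\theta),\qquad \pi_r=\frac{\#\{i:s_i=r\}}{n}.$$
For a fairness parameter $\lambda>0$, the demographic parity objective of Lowy et al. (2022) is
$$\mathrm{FERMI}(\theta)=\widehat{\mathcal L}(\theta)+\lambda\Big(\sum_{j,r}\frac{P_{jr}(\theta)^2}{P_j(\theta)\,\pi_r}-1\Big).$$

**Definition 2.1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(Z)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(Z')\in E)+\delta$ for all events $E$ and all adjacent data sets $Z,Z'$. For DP *with respect to the sensitive attributes*, adjacent data sets differ in one $s_i$. For DP *with respect to all features*, they differ in one record.

**Assumption 2.2.** The following hold with known constants.

1. The functions $\ell(\cdot,x,y)$ and $\mathcal F(x,\cdot)$ are Lipschitz and have Lipschitz gradients.
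2. $\pi_r\ge\rho>0$ for all $r$.
3. A point $\theta_0$ is given with $\widehat{\mathcal L}(\theta_0)-\inf\widehat{\mathcal L}=O(1)$.
4. $P_j(\theta)\ge\mu_0>0$ for all $j$ and $\theta$.

Items 1 and 2 are the stated hypotheses of LGR. Items 3 and 4 enter their hidden constant, through the initial gap and the modulus of strong concavity. Our privacy guarantees do not need items 2–4 to hold.

Like LGR, we treat these constants, $\lambda$ and $l$ as fixed. Note that $k\le1/\rho$. The notation $\widetilde O$ also hides powers of $\ln(nd/\delta)$. We assume $0<\delta\le1/2$ and $0<\epsilon\le1$. The range $1<\epsilon\le2\ln(1/\delta)$, which LGR also allow, is covered up to logarithms by running with $\epsilon=1$.

## 3 Private Fair ERM via Audited Composition

Suppose that we want gradient norm $\gamma$ and that the initial gap is $\Delta$. Normalized descent then travels a distance $K\approx\Delta/\gamma$. With variance reduction, each unit of distance adds about $d/(n\gamma)^2$ to $\epsilon^2$. Solving $\epsilon^2=Kd/(n\gamma)^2$ gives the exponent $2/3$. We will replace $K$ in this equation by about $K^{2/3}$.

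We cut the path into blocks of length $M$ and release only their rounded endpoints. An endpoint has $\widetilde O(d)$ bits. With suitably correlated noise, it reveals no more about an *average* record than one unit of the path does. The average can be taken over any distribution that we choose.

DP needs a bound for *every* record, and which records are exposed depends on the data. We therefore audit a few random blocks, privately detect the exposed records, and move the noise towards them.

### 3.1 Audited Composition

Let $\mathcal Z$ be a finite universe of records and let $H=\ln(e|\mathcal Z|)$. We represent a data set by its histogram $h\in\mathbb R^{\mathcal Z}$. Adjacent data sets satisfy $\|h-h'\|_1\le2$.

**Definition 3.1 (Block).** A *$(Q,\nu,N)$-block* is a deterministic measurable procedure that adaptively asks $Q$ queries $a_1,\dots,a_Q\in\mathbb R^{\mathcal Z}$. It receives a real answer to each and then outputs one of at most $N$ values, where $N\ge2$. For every $z\in\mathcal Z$ and every sequence of answers, it must satisfy $\sum_ta_t(z)^2\le\nu$.

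We run $J$ such blocks, each chosen as a function of the earlier outputs. Below, $\Lambda$ is an integer of logarithmic size, $R=3\Lambda$ and $T=7\Lambda$.

> **Algorithm 1: Answering one block**
>
> **Input:** a block, a histogram $h$, and a positive diagonal matrix $\Sigma$.
>
> 1. Draw independent $\xi_1,\dots,\xi_R\sim\mathcal N(0,I_{\mathcal Z})$. For $i<R$, set $\Xi_i=\xi_i-\xi_{i+1}$ and $v_i=0$.
> 2. On each query $a_t$:
>    - Let $q_t=\Sigma^{1/2}a_t/\|\Sigma^{1/2}a_t\|$, with $q_t=0$ if $a_t=0$.
>    - For each level $i<R$: while $|\langle q_t,\Xi_i-v_i\rangle|>T$, add $T\operatorname{sign}(\langle q_t,\Xi_i-v_i\rangle)\,q_t$ to $v_i$.
>    - Let $b_t=\langle a_t,h\rangle+g_t$ with a fresh $g_t\sim\mathcal N(0,1)$.
>    - Let $e_t=\langle\Sigma^{1/2}a_t,\ \xi_1-\sum_{i<R}v_i\rangle$, and answer $b_t+e_t$.
> 3. **Return** the output $o$ of the block.

The vector $\xi_1$ perturbs the histogram once for the whole block. The corrections $v_i$ keep $e_t$ small even if later queries align with this perturbation. We call $\omega=(\xi_1,\dots,\xi_R,b_1,\dots,b_Q)$ the *transcript*. It determines the queries and the output without further reference to $h$.

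A *replay* of a block with output $o$ is produced as follows. Draw a new transcript $\omega'$ from the law of $\omega$ conditioned on the output being $o$, for example by rejection sampling. Let $a_t'$ and $b_t'$ be its queries and its values of $b_t$. Draw fresh $b_t''\sim\mathcal N(\langle a_t',h\rangle,1)$ and put
$$X=\sum_t(b_t'-b_t'')\,a_t'\in\mathbb R^{\mathcal Z}.$$
Let $\bar X$ be $X$ with each coordinate clipped to $[-\Lambda\sqrt\nu,\Lambda\sqrt\nu]$.

> **Algorithm 2: Audited composition**
>
> **Input:** $J$ adaptively chosen $(Q,\nu,N)$-blocks, a histogram $h$, and a power of two $M$.
>
> Set $V=M\ln N/\nu$ and $A=2\Lambda^3\nu$. Set $\eta=MH/J$ if $M\ge2$, and $\eta=0$ if $M=1$.
>
> For $j=1,\dots,J$:
>
> 1. Let $p_j$ be the distribution with $p_j(z)\propto2^{c_{j-1}(z)}$, where $c_{j-1}(z)$ is the number of times $z$ has been flagged so far.
> 2. Run Algorithm 1 on block $j$ with $\Sigma=V\operatorname{diag}(p_j)$. Let $o_j$ be the output.
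> 3. Independently of everything else, set $m_j=m$ with probability $\eta/m$ for each $m\in\{1,2,4,\dots,M\}$. With the remaining probability, set $m_j=0$.
> 4. If $m_j>0$, draw $m_j$ independent replays. Flag each $z$ for which the average of their values $\bar X(z)$ exceeds $2\sqrt{A/m_j}$ in absolute value.
>
> **Return** $o_1,\dots,o_J$.

**Theorem 3.2 (Privacy and Accuracy of Algorithm 2).** *There is an absolute constant $C$ with the following property. Let $\Lambda\ge C\ln(JQM/\delta)$, and suppose that $M=1$ or $J\ge M^2H$.*

*(a) If $C\Lambda^3\sqrt{J\nu/M}\le\epsilon$, then Algorithm 2 is $(\epsilon,\delta)$-DP.*

*(b) With probability at least $1-Je^{-\Lambda/2}$, every query $a_t$ of every block $j$ satisfies*
$$|e_t|\le21\Lambda^2\Big(V\sum_zp_j(z)\,a_t(z)^2\Big)^{1/2}.$$

The proof is in Appendix B. Ordinary composition of Gaussian answers gives $\epsilon=\widetilde O(\sqrt{J\nu})$, so part (a) saves a factor $\sqrt M$. By part (b), the price is an extra error with $\sum_te_t^2=\widetilde O(M\ln N)$ in each block. This depends only logarithmically on the number of queries.

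### 3.2 Stationarity Guarantees for Private Fair ERM

We apply Algorithm 2 to blocks of variance-reduced descent-ascent on the min-max form of FERMI. This gives our main result.

**Theorem 3.3.** *Grant Assumption 2.2.*

*(a) There is an algorithm that is $(\epsilon,\delta)$-DP with respect to the sensitive attributes and returns $\hat\theta$ with*
$$\mathbb E\|\nabla\mathrm{FERMI}(\hat\theta)\|^2=\widetilde O\Big(\frac{d^{5/4}}{(\epsilon n)^2}\Big).$$

*(b) Suppose that $\mathcal X$ is finite, and let $H=\ln(e\,kl|\mathcal X|)$. There is an algorithm that is $(\epsilon,\delta)$-DP with respect to all features and returns $\hat\theta$ with*
$$\mathbb E\|\nabla\mathrm{FERMI}(\hat\theta)\|^2=\widetilde O\Big(H^{1/4}\Big(\frac{\sqrt d}{\epsilon n}\Big)^{3/2}\Big).$$
*If $\ell$ is also bounded by a constant, then $\widetilde O(H^{1/4}d^{5/4}/(\epsilon n)^2)$ is achievable.*

The proof is in Appendix C. Part (a) needs neither a finite feature set nor a bounded loss. When the features and labels are public, the universe is $[n]\times[k]$, and the private part of the objective is bounded.

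For very large models, a simpler method does better.

**Theorem 3.4.** *Consider $(\epsilon,\delta)$-DP with respect to the sensitive attributes.*

*(a) Under Assumption 2.2, a polynomial-time algorithm achieves $\mathbb E\|\nabla\mathrm{FERMI}(\hat\theta)\|^2=O\big(\sqrt{\ln(1/\delta)}/(\epsilon n)\big)$.*

*(b) Let $n$ be even, $\epsilon n\ge128$ and $\delta\le\epsilon/500$. For every algorithm there is an instance satisfying Assumption 2.2, with absolute constants, on which $\mathbb E\|\nabla\mathrm{FERMI}(\hat\theta)\|^2=\Omega\big(\min\{d,\epsilon n\}/(\epsilon n)^2\big)$.*

The proof is in Appendix D. Up to logarithms, part (a) can also be derived from the vector-query mechanism of Ghazi et al. (2024).

We now compare the bounds, ignoring logarithms. Theorem 3.3(a) improves on the rate $d^{4/3}/(\epsilon n)^2$ by the factor $d^{1/12}$. It also improves on $1/(\epsilon n)$ whenever $d\ll(\epsilon n)^{4/5}$. With all features private and a bounded loss, we improve on $d^{4/3}/(\epsilon n)^2$ whenever $H\ll d^{1/3}$.

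## 4 Concluding Remarks

On a finite data universe, and in particular when only the demographic attributes are private, the rates given by variance reduction and warm starts are not optimal. Hiding iterates gives a polynomial improvement without any convexity in $\theta$.

Three limitations remain. First, Theorem 3.3 is a statement about sample complexity. Its replays and its warm start take time exponential in $d$, and neither of our algorithms keeps the minibatch updates of LGR. Second, we obtain no improvement when all features are private and range over an infinite set. Third, for $d<\epsilon n$, our upper and lower bounds differ by a factor $\widetilde O(\min\{d^{1/4},\epsilon n/d\})$.

# Appendix

## A Additional Discussion of Related Work

**Private fair learning and public features.** Yaghini et al. (2025) analyze private descent-ascent under general rate constraints. Ghazi et al. (2024) extend private multiplicative weights (Hardt and Rothblum, 2010) to vector queries and obtain dimension-free rates for convex problems. Theorem 3.4(a) is a Euclidean variant of their method. Theorem 3.4(b) follows the standard grouping argument that they also use.

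**Private stationary points.** Our gradient estimator is SPIDER (Fang et al., 2018), privatized as in Arora et al. (2023). The warm start is due to Lowy, Ullman and Wright (2024). Potentials like the one in Appendix C appear in Yang et al. (2020). Lowy and Liu (2025) treat bilevel problems with bounds that do not depend on the inner dimension. These bounds include the gradient norm $\widetilde O(d/(\epsilon n))$, which for unbounded losses is better than the first bound of Theorem C.2 when $d\ll(\epsilon n)^{2/5}$.

**Ingredients of Theorem 3.2.** Feldman et al. (2018) gain privacy by hiding iterates, but they need contractive updates. Feldman and Zrnic (2021) account for privacy record by record. Hannun et al. (2021) measure the leakage of a record by Fisher information and reweight to equalize it. Boosting was brought to DP by Dwork, Rothblum and Vadhan (2010). Lemma B.1 iterates the description-length argument of Dwork et al. (2015) and Blum and Hardt (2015). The inequality behind Lemma B.2(b) is a known bound on the Fisher information of a quantized Gaussian (Barnes et al., 2020). We are not aware of earlier work that uses private audits of hidden transcripts to turn such an average bound into DP.

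## B Audited Composition: Privacy and Accuracy

In this appendix, $C$ denotes absolute constants, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ for a real random variable $Y$. All statements hold for every $h\in\mathbb R^{\mathcal Z}$, integral or not. We freely use that $\Lambda$ is a large multiple of $\ln(JQM/\delta)$.

### B.1 A Single Block

**Lemma B.1.** *In Algorithm 1, with probability at least $1-e^{-\Lambda/2}$, we have $|e_t|\le21\Lambda^2\|\Sigma^{1/2}a_t\|$ for all $t$.*

*Proof.* Condition on $g_1,\dots,g_Q$. An update at level $i$ decreases $\|\Xi_i-v_i\|^2$ by at least $T^2$. Hence the loops terminate. If $U_i$ is the total number of updates at level $i$, then the final value of $v_i$ satisfies
$$U_iT^2\le2\langle\Xi_i,v_i\rangle-\|v_i\|^2.\tag{1}$$
Write $U_{\ge i}=U_i+\dots+U_{R-1}$. We will show that these numbers decay geometrically, so that the last level is never updated.

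*Step 1: decay.* Fix $2\le i\le R$. A *log* is a finite list of updates at levels $i-1,\dots,R-1$, each specified by its time, level and sign. There are at most $(2QR)^u$ logs of length $u$.

Given a fixed log, simulate the run by applying the listed updates at those levels and the actual rule at the levels below $i-1$. The simulation uses only $\xi_1,\dots,\xi_{i-1}$. If the log is the true one, which has length $U_{\ge i-1}$, then the simulation reproduces the run.

For $i<R$ and a fixed log, the simulated $v_i$ is therefore independent of $\Xi_i\sim\mathcal N(0,2I)$. Consequently
$$\mathbb E\exp\Big(\tfrac14\big(2\langle\Xi_i,v_i\rangle-\|v_i\|^2\big)\Big)=1.$$
Apply Markov's inequality at level $e^{\Lambda(u+1)}$ to each log of length $u$, and note that $\sum_{u\ge0}(2QR)^ue^{-\Lambda(u+1)}\le2e^{-\Lambda}$. By (1), except with probability $2Re^{-\Lambda}$,
$$U_iT^2\le4\Lambda\,(U_{\ge i-1}+1)\qquad\text{for all }2\le i<R.$$
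Sum this over the levels $i,\dots,R-1$ and use $T^2\ge16R\Lambda$. This gives $U_{\ge i}\le(U_{\ge i-1}+1)/4$. Since the counts are integers, $U_{\ge i}\le U_{\ge i-1}/2$. In particular, $U_{\ge1}\le2U_1$.

*Step 2: the first level.* Let $\Pi_t$ be the projection onto the span of $q_1,\dots,q_t$. The first $t$ answers, and hence $q_{t+1}$, are determined by the inner products of the $\xi_i$ with $q_1,\dots,q_t$. Given these inner products, the components of the $\xi_i$ orthogonal to the span remain independent standard Gaussians. Each query thus adds at most $2$ to $\mathbb E\|\Pi_t\Xi_1\|^2$.

By Markov's inequality, $\|\Pi_Q\Xi_1\|^2\le2Qe^\Lambda$ except with probability $e^{-\Lambda}$. Since $v_1$ lies in the span, (1) gives $U_1T^2\le\|\Pi_Q\Xi_1\|^2$. Hence $U_{\ge1}\le e^{2\Lambda}/4$, and
$$U_{R-1}\le2^{-(R-2)}U_{\ge1}\le(e^2/8)^\Lambda<1.$$

*Step 3: conclusion.* On these events, the run equals the simulation for $i=R$ with the empty log. That simulation is independent of $\xi_R$. So its queries satisfy $|\langle q_t,\xi_R\rangle|\le T$ for all $t$, except with probability $2Qe^{-T^2/2}\le e^{-\Lambda}$. Finally,
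$$\xi_1-\sum_{i<R}v_i=\xi_R+\sum_{i<R}(\Xi_i-v_i).$$
When query $t$ is answered, each of the $R$ terms on the right has inner product at most $T$ with $q_t$ in absolute value. We have $RT=21\Lambda^2$, and the total failure probability is at most $(2R+2)e^{-\Lambda}\le e^{-\Lambda/2}$. ∎

A union bound over the blocks proves Theorem 3.2(b).

We next consider how the law of a block depends on $h$. Relative to its law at $h=0$, the transcript has density
$$\exp\sum_t\big(b_t\langle a_t,h\rangle-\tfrac12\langle a_t,h\rangle^2\big).$$
Its *score*, meaning the gradient in $h$ of the log-density, is $\zeta=\sum_tg_ta_t$.

Let $\mathbb P_h(o)$ be the probability of output $o$. The density above is positive, so the set of possible outputs does not depend on $h$. The queries are bounded, so dominated convergence shows that $\mathbb P_h(o)$ is continuously differentiable in $h$. The score of the output is
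$$\chi:=\nabla_h\ln\mathbb P_h(o)=\mathbb E[\zeta\mid o].$$

**Lemma B.2.** *(a) For all $z\in\mathcal Z$ and $\vartheta\in\mathbb R$, $\mathbb Ee^{\vartheta\zeta(z)}\le e^{\vartheta^2\nu/2}$. In particular, $\|\chi(z)\|_\Lambda\le\|\zeta(z)\|_\Lambda\le C\sqrt{\Lambda\nu}$.*

*(b) $\mathbb E\|\Sigma^{1/2}\chi\|^2\le6\Lambda\ln N$.*

*Proof.* (a) The query $a_t$ is chosen before $g_t$ is drawn. Hence $\exp\sum_t(\vartheta g_ta_t(z)-\vartheta^2a_t(z)^2/2)$ has mean one. Now use $\sum_ta_t(z)^2\le\nu$.

(b) Put $\tilde\xi_i=\xi_i+\Sigma^{-1/2}h$. Then $\Xi_i=\tilde\xi_i-\tilde\xi_{i+1}$, and the answer to $a_t$ equals
$$\Big\langle\Sigma^{1/2}a_t,\ \tilde\xi_1-\sum_{i<R}v_i\Big\rangle+g_t.$$
So $o$ is a function of the $\tilde\xi_i$ and the $g_t$ that does not involve $h$. Differentiating the Gaussian density of the $\tilde\xi_i$ gives a second formula for the score:
$$\Sigma^{1/2}\chi=\mathbb E[Y\mid o],\qquad Y=\sum_i\xi_i\sim\mathcal N(0,RI).$$
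Fix $o$ and let $y=\mathbb E[Y\mid o]$. By Jensen's inequality,
$$e^{\|y\|^2/R}\le\mathbb E\big[e^{\langle y,Y\rangle/R}\mid o\big]\le e^{\|y\|^2/(2R)}/\mathbb P_h(o).$$
Thus $\|y\|^2\le2R\ln(1/\mathbb P_h(o))$. Average over $o$ and bound the entropy by $\ln N$. ∎

### B.2 The Audits

Fix a round of Algorithm 2 with $M\ge2$, and condition on the earlier rounds. We have $\eta\le1/M\le1/2$, so the distribution in step 3 is well defined. Let $\bar\chi=\mathbb E[\bar X\mid o]$. Let $\phi(z)$ be the probability, given $o$, that $z$ is flagged in this round. The next lemma says that large scores are flagged proportionally often, while the flagged set is small on average.

**Lemma B.3.** *For every $z$,*
$$\|\chi(z)-\bar\chi(z)\|_\Lambda\le\sqrt{\nu/M}\qquad\text{and}\qquad\bar\chi(z)^2\le\frac{9A}{M}+\frac{36A}{\eta}\,\phi(z).\tag{2}$$
*Moreover, $\sum_zp(z)\,\mathbb E\phi(z)\le3\eta/M$.*

*Proof.* A replay has $X=\zeta'-\zeta''$, where $\zeta'$ is the transcript score of $\omega'$ and
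$$\zeta''=\sum_t(b_t''-\langle a_t',h\rangle)\,a_t'.$$
Given $\omega'$, the variable $\zeta''(z)$ is a centered Gaussian with variance at most $\nu$. Hence $\mathbb E[X\mid o]=\chi$.

Averaged over $o$, the transcript $\omega'$ has the law of $\omega$. So Lemma B.2(a) gives $\mathbb Ee^{\vartheta X(z)}\le e^{\vartheta^2\nu}$. By the Jensen and Cauchy–Schwarz inequalities,
$$\|\chi(z)-\bar\chi(z)\|_\Lambda\le\|X(z)\|_{2\Lambda}\,\mathbb P\big(|X(z)|>\Lambda\sqrt\nu\big)^{1/(2\Lambda)}\le C\sqrt{\Lambda\nu}\,e^{-\Lambda/8}\le\sqrt{\nu/M}.$$

Given $o$, Hoeffding's inequality shows that the average of $m$ clipped replays is within $\sqrt{A/m}$ of $\bar\chi(z)$, except with probability $2e^{-\Lambda}$.

Suppose that $\bar\chi(z)^2>9A/M$, and let $m\le M$ be the least power of two with $\bar\chi(z)^2>9A/m$. Since $\bar\chi(z)^2\le\Lambda^2\nu<9A$, we have $m\ge2$. Minimality then gives $1/m\ge\bar\chi(z)^2/(18A)$. An audit of size $m$ flags $z$ with probability at least $1/2$. So $\phi(z)\ge\eta\bar\chi(z)^2/(36A)$, which proves (2).

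In the other direction, an audit of size $m$ with $\bar\chi(z)^2\le A/m$ flags $z$ with probability at most $2e^{-\Lambda}$. Summing the geometric series $\eta/m$ over the remaining sizes gives
$$\phi(z)\le2\eta\,\bar\chi(z)^2/A+4\eta e^{-\Lambda}.$$
Lemma B.2(b) and the choice of $V$ give $\sum_zp(z)\,\mathbb E\chi(z)^2\le6\Lambda\nu/M$. With the first part of (2), this yields
$$\sum_zp(z)\,\mathbb E\bar\chi(z)^2\le(12\Lambda+2)\nu/M\le A/M.$$
The last claim follows because $4e^{-\Lambda}\le1/M$. ∎

### B.3 Proof of Theorem 3.2(a)

We first show that a moment bound on the score implies DP.

**Lemma B.4.** *Let the laws $\mathbb P_h$, $h\in\mathbb R^{\mathcal Z}$, have densities $f_h$ with respect to one measure. Suppose that at each outcome, $h\mapsto f_h$ is either identically zero, or positive and continuously differentiable. Suppose also that $\|\partial_{h(z)}\ln f_h\|_\Lambda\le\epsilon/6$ under $\mathbb P_h$, for all $h$ and $z$. Then for every event $E$,*
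$$\mathbb P_{h'}(E)\le e^\epsilon\,\mathbb P_h(E)+2e^{-\Lambda}\qquad\text{whenever }\|h-h'\|_1\le2.$$

*Proof.* Let $\varphi(t)=\mathbb P_{h+t(h'-h)}(E)$. By Fubini's theorem, $\varphi$ is absolutely continuous. By Hölder's inequality, almost everywhere,
$$|\varphi'|\le\tfrac\epsilon3\,\varphi^{1-1/\Lambda}\le\tfrac\epsilon3\,(\varphi+e^{-\Lambda})^{1-1/\Lambda}\le\epsilon\,(\varphi+e^{-\Lambda}).$$
Hence $\varphi(1)+e^{-\Lambda}\le e^\epsilon(\varphi(0)+e^{-\Lambda})$. Finally, $e^\epsilon-1\le2$. ∎

We use two standard facts. The first is Burkholder's inequality (Burkholder, 1988): for $q\ge2$, real martingale differences $D_i$ satisfy
$$\Big\|\sum_iD_i\Big\|_q\le(q-1)\Big\|\sum_iD_i^2\Big\|_{q/2}^{1/2}.$$
The second is that, for $q\ge1$,
$$Y\ge0\ \text{ and }\ \mathbb Ee^Y\le e^a\quad\Longrightarrow\quad\|Y\|_q\le a+q.\tag{3}$$
This holds because $(Y-a)_+$ is stochastically dominated by a standard exponential variable.

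*Proof of Theorem 3.2(a).* We prove privacy for a larger release, consisting of all the $o_j$, all the $m_j$, and all the replays $(\omega',b'')$. The flags and the distributions $p_j$ are functions of this release. Its density is the product of the conditional densities of the released items, and it has the regularity required by Lemma B.4.

Fix $h$ and $z$, and omit the argument $z$. The score of the release is a sum of martingale differences:

- The output $o_j$ contributes $\chi_j$.
- The number $m_j$ contributes zero.
- Replay $i$ of round $j$ contributes $D_{ji}=\zeta'_{ji}-\chi_j+\zeta''_{ji}$. The middle term comes from the normalizing factor $\mathbb P_h(o_j)$ of the conditional law.

By Burkholder's inequality and Lemma B.4, it suffices to prove
$$\Big\|\sum_j\chi_j^2\Big\|_{\Lambda/2}+\Big\|\sum_{j,i}D_{ji}^2\Big\|_{\Lambda/2}\le C\Lambda^4\,\frac{J\nu}{M}.\tag{4}$$
If $M=1$, there are no replays, and (4) follows from Lemma B.2(a). From now on let $M\ge2$.

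*The outputs.* By Lemma B.3, each round multiplies the total weight $\sum_{z'}2^{c_j(z')}$ by at most $1+3\eta/M$ in conditional expectation. Therefore
$$\mathbb E\,2^{c_J}\le|\mathcal Z|\,e^{3\eta J/M}\le e^{4H}.$$
Let $I_j$ indicate that $z$ is flagged in round $j$. Given the earlier rounds and $o_j$, the mean of $2^{-I_j}$ is $1-\phi_j/2\le e^{-\phi_j/2}$. Hence
$$\mathbb E\big[2^{-c_J}e^{\sum_j\phi_j/2}\big]\le1.$$
By the Cauchy–Schwarz inequality, the last two displays give $\mathbb Ee^{\sum_j\phi_j/4}\le e^{2H}$. Then (3) gives $\|\sum_j\phi_j\|_{\Lambda/2}\le CH\Lambda$. Using $\chi_j^2\le2(\chi_j-\bar\chi_j)^2+2\bar\chi_j^2$ and (2), we obtain
$$\Big\|\sum_j\chi_j^2\Big\|_{\Lambda/2}\le\frac{2J\nu}{M}+\frac{18AJ}{M}+\frac{72A}{\eta}\,CH\Lambda\le C\Lambda^4\,\frac{J\nu}{M}.$$

*The replays.* Let $m=\sum_jm_j$. We have $0\le m_j\le M$ and $\mathbb Em_j=\eta(1+\log_2M)\le\eta\Lambda$. Since $e^x\le1+2x$ on $[0,1]$, independence gives $\mathbb Ee^{m/M}\le e^{2H\Lambda}$. By (3), $\|m\|_{\Lambda/2}\le CMH\Lambda$.

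The numbers $m_j$ can be drawn at the start, so we may condition on all of them. Given also the earlier rounds, and averaging over $o_j$, each replayed transcript has the law of an ordinary transcript of block $j$. So each $D_{ji}$ has conditional $L^\Lambda$ norm at most $C\sqrt{\Lambda\nu}$. Apply Minkowski's inequality under this conditioning, and then average over the $m_j$:
$$\Big\|\sum_{j,i}D_{ji}^2\Big\|_{\Lambda/2}\le C\Lambda\nu\,\|m\|_{\Lambda/2}\le C\Lambda^2\nu MH\le C\Lambda^2\,\frac{J\nu}{M}.$$
The last step uses $J\ge M^2H$. This proves (4). ∎

## C Audited Descent-Ascent: Utility

We first prove a result for general min-max problems and then specialize it to FERMI.

### C.1 Nonconvex-Strongly Concave Min-Max Problems

For records $z_1,\dots,z_n$ in a finite universe $\mathcal Z$, let
$$F(\theta,w)=\frac1n\sum_if(\theta,w;z_i),\qquad\Phi(\theta)=\max_{w\in\mathcal W}F(\theta,w).$$
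In this subsection, $d=d_\theta+d_w$, $u=(\theta,w)$ and $\mathcal U=\mathbb R^{d_\theta}\times\mathcal W$. We allow any adjacency relation under which adjacent data sets differ in one record.

**Assumption C.1.**

1. $\mathcal W\subset\mathbb R^{d_w}$ is convex and compact, with diameter at most $D$.
2. For every $z$, the gradient $\nabla f(\cdot;z)$ has norm at most $L$ and is $\beta$-Lipschitz on $\mathcal U$.
3. $F(\theta,\cdot)$ is $\mu$-strongly concave for every $\theta$, where $\kappa=\beta/\mu\ge1$.
4. A point $\theta_0$ is given with $\Phi(\theta_0)-\inf\Phi\le\Delta_\Phi$.

All these parameters are treated as constants.

**Theorem C.2.** *Grant Assumption C.1. There is an $(\epsilon,\delta)$-DP algorithm that returns $\hat\theta$ with*
$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2=\widetilde O\Big(H^{1/4}\Big(\frac{\sqrt d}{\epsilon n}\Big)^{3/2}\Big).$$
*Suppose also that $\sup_u|f(u;z)-f(u;z')|\le B$, for a constant $B$, whenever adjacency allows $z$ to be replaced by $z'$. Then there is an $(\epsilon,\delta)$-DP algorithm with*
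$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2=\widetilde O\Big(\frac{H^{1/4}d^{5/4}}{(\epsilon n)^2}\Big).$$
*In both cases, privacy holds even if items 3 and 4 fail.*

Plain minimization is the case in which $\mathcal W$ is a single point.

Let $w^*(\theta)$ be the maximizer of $F(\theta,\cdot)$ on $\mathcal W$. By Lemma 4.3 of Lin et al. (2020), $\Phi$ is $(1+\kappa)\beta$-smooth and $\nabla\Phi(\theta)=\nabla_\theta F(\theta,w^*(\theta))$. We measure progress by the potential
$$\Psi(\theta,w)=2\Phi(\theta)-F(\theta,w)\ge\Phi(\theta).$$
It is $3L$-Lipschitz and $O(1)$-smooth. Given an estimate $\hat g=(\hat g_\theta,\hat g_w)$ of $\nabla F(u)$, define
$$\hat r=\Pi_{\mathcal W}(w+\hat g_w/\beta)-w,\qquad G=(-\hat g_\theta,\ 9\kappa^2\beta\,\hat r).$$

**Lemma C.3.** *There are constants $c_0,C_1>0$ such that the following holds for $\gamma\in(0,1]$ and $\tau=\lceil C_1/\gamma\rceil$. Whenever $\|G\|>\gamma$, the point $u^+=u+G/(\tau\|G\|)$ lies in $\mathcal U$. Moreover, if $\|\hat g-\nabla F(u)\|\le c_0\gamma$, then:*

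- *$\|G\|\le\gamma$ implies $\|\nabla\Phi(\theta)\|\le3\gamma$;*
- *$\|G\|>\gamma$ implies $\Psi(u^+)\le\Psi(u)-c_0\gamma/\tau$.*

*Proof.* If $C_1\ge9\kappa^2\beta$, then $w^+$ lies on the segment from $w$ to $w+\hat r$. So $u^+\in\mathcal U$.

Let $r$ be $\hat r$ computed with the exact gradient, and put $x=w^*(\theta)-w$. The optimality conditions for the projection and for $w^*(\theta)$ give
$$\langle\nabla_wF(\theta,w)-\beta r,\ x-r\rangle\le0,\qquad\langle\nabla_wF(\theta,w^*(\theta)),\ r-x\rangle\le0.$$
Add them, and use strong concavity and smoothness. This gives $\mu\|x\|^2\le2\beta\|r\|\|x\|$, so $\|x\|\le2\kappa\|r\|$.

Write $E=\|\hat g-\nabla F(u)\|$. Since $\|r\|\le\|\hat r\|+E/\beta$, we get
$$\|\nabla\Phi(\theta)-\hat g_\theta\|\le2\kappa\beta\|\hat r\|+3\kappa E,\qquad\|\nabla_\theta\Psi(u)-\hat g_\theta\|\le4\kappa\beta\|\hat r\|+7\kappa E.$$
The first inequality gives $\|\nabla\Phi(\theta)\|\le2\|G\|+3\kappa E$. This proves the first implication when $c_0\le1/(3\kappa)$.

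Next, $\nabla_w\Psi=-\nabla_wF$, and the projection satisfies $\langle\hat g_w,\hat r\rangle\ge\beta\|\hat r\|^2$. Therefore
$$\begin{aligned}\langle\nabla\Psi(u),G\rangle&\le-\|\hat g_\theta\|^2+4\kappa\beta\|\hat r\|\|\hat g_\theta\|-9\kappa^2\beta^2\|\hat r\|^2+8\kappa E\|G\|\\&\le-\tfrac12\|\hat g_\theta\|^2-\kappa^2\beta^2\|\hat r\|^2+8\kappa E\|G\|\\&\le-\frac{\|G\|^2}{81\kappa^2}+8\kappa E\|G\|.\end{aligned}$$
If $\|G\|>\gamma$, smoothness of $\Psi$ now gives
$$\Psi(u^+)-\Psi(u)\le-\frac\gamma\tau\Big(\frac1{81\kappa^2}-8\kappa c_0-O(1/C_1)\Big).$$
Take $c_0$ small and $C_1$ large. ∎

The next lemma combines these steps with Theorem 3.2. Let $\Lambda=\lceil C_2\ln(nd/\delta)\rceil$ and $\alpha=C_3\Lambda^6\sqrt d/(\epsilon n)$, where $C_2$ and $C_3$ are sufficiently large constants.

**Lemma C.4.** *Given $u_1\in\mathcal U$ and $\Delta>0$, put $\gamma=\alpha+\Delta^{1/4}H^{1/8}\alpha^{3/4}$. There is an $(\epsilon,\delta)$-DP algorithm that achieves $\mathbb E\|\nabla\Phi(\hat\theta)\|^2=O(\gamma^2)$ on every data set that satisfies Assumption C.1 and*
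$$\Psi(u)\ge\Psi(u_1)-\Delta-\frac{c_0}{4n}\|u-u_1\|\qquad\text{for all }u\in\mathcal U.\tag{5}$$

*Proof.* Since $\|\nabla\Phi\|\le L$, we may assume that $\gamma\le1$. We have $\gamma\ge\alpha\ge1/n$, and so $\Delta\le n^3$.

*Parameters.* Put $K=\max\{1,4\Delta/(c_0\gamma)\}$. Let $M$ be the largest power of two with $M^3H\le K$, or $M=1$ if there is none. Let $J=\lceil K/M\rceil$. Then $M=1$ or $J\ge M^2H$. Also $(2M)^3H>K$, and $J=1$ when $K=1$. Hence
$$\sqrt J=O\big(1+(\Delta/\gamma)^{1/3}H^{1/6}\big).\tag{6}$$
Set $\sigma=c_1\gamma/(\Lambda^3\sqrt d)$ for a small constant $c_1$.

*The blocks.* The first block starts at $u_1$, and each later block starts at the output point of its predecessor. A block has $M$ phases of $\tau$ steps each. A step at the point $u$ asks one query for each coordinate $i\in[d]$:

- In the first step of a phase, the query is $a(z)=\partial_if(u;z)/(n\sigma)$. We set $\hat g_i$ to $\sigma$ times the answer.
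- In each later step, with previous point $u^-$, the query is $a(z)=\sqrt\tau\,(\partial_if(u;z)-\partial_if(u^-;z))/(n\sigma)$. We add $\sigma/\sqrt\tau$ times the answer to $\hat g_i$.

The step then computes $G$. If $\|G\|\le\gamma$, the block *stops*, and all remaining queries, including those of later blocks, are zero. Otherwise the block moves to $u^+$.

Consider the set of points of $\mathcal U$ within distance $M$ of the start of the block, and fix a net inside it with mesh $\gamma\min\{1,c_0/(12L)\}$. The block outputs the net point nearest to its last point, together with a bit saying whether it stopped. The algorithm returns the $\theta$-part of the first stopped output, or of $u_1$ if no block stops.

Each step has length $1/\tau$. So, whatever the answers, this is a $(Q,\nu,N)$-block with
$$Q=M\tau d,\qquad\nu=\frac{M(L^2+\beta^2)}{(n\sigma)^2},\qquad\ln N=O(d\Lambda).$$
We run $J$ such blocks through Algorithm 2. The numbers $J$, $Q$ and $M$ are polynomial in $n$ and $d$, so $\Lambda$ is large enough for Theorem 3.2.

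*Privacy.* By (6) and the inequality $\gamma^{4/3}\ge\Delta^{1/3}H^{1/6}\alpha$,
$$\Lambda^3\sqrt{J\nu/M}=O\Big(\frac{\Lambda^6\sqrt{Jd}}{n\gamma}\Big)=O\Big(\frac{\epsilon}{C_3}\cdot\frac{\alpha\sqrt J}{\gamma}\Big)=O\Big(\frac{\epsilon}{C_3}\Big).$$
So Theorem 3.2(a) applies when $C_3$ is large.

*Gradient error.* The exact values of the queries telescope to $\nabla F(u)$. Hence $\hat g-\nabla F(u)$ is the sum of a part due to the $g_t$ and a part due to the $e_t$.

The first part is Gaussian with covariance at most $2\sigma^2I$. At any given step, its norm is $O(\sigma\sqrt{d\Lambda})$ except with probability $e^{-\Lambda}$.

For the second part, we use Theorem 3.2(b). The first step of a phase contributes a vector of norm at most $21\Lambda^2\sqrt V\,L/n$. Each later step contributes at most $21\Lambda^2\sqrt V\,\beta/(n\tau)$. Since $V=(n\sigma)^2\ln N/(L^2+\beta^2)$, the total is at most
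$$21\Lambda^2\sqrt V\,(L+\beta)/n\le30\Lambda^2\sigma\sqrt{\ln N}.$$
Choose $c_1$ small and take a union bound. With probability at least $1-n^{-2}$, every estimate then has error at most $c_0\gamma$.

*Convergence.* Work on this event, and suppose that no block stops. By Lemma C.3, each block lowers $\Psi$ by at least $c_0\gamma M$ before rounding. Rounding costs at most $c_0\gamma/4$. The final point is within distance $JM$ of $u_1$, so (5) and $\gamma\ge1/n$ give
$$\tfrac34c_0\gamma JM\le\Delta+\tfrac14c_0\gamma JM.$$
Thus $JM\le2\Delta/(c_0\gamma)<K$, which contradicts the choice of $J$.

So some block stops, and Lemma C.3 together with the smoothness of $\Phi$ gives $\|\nabla\Phi(\hat\theta)\|=O(\gamma)$. The failure event adds at most $L^2/n^2=O(\gamma^2)$ to the expectation. ∎

*Proof of Theorem C.2.* Fix $w_0\in\mathcal W$ and let $u_0=(\theta_0,w_0)$. Then
$$\Psi(u_0)-\inf\Psi\le\Delta_0:=\Delta_\Phi+LD.$$
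Lemma C.4 with $u_1=u_0$ and $\Delta=\Delta_0$ gives the first bound when $\alpha\le1$. When $\alpha>1$, that bound is trivial.

For the second bound, let $\widetilde\Psi(u)=\Psi(u)+\frac{c_0}{4n}\|u-u_0\|$. Outside the ball of radius $4n\Delta_0/c_0$ around $u_0$, this function exceeds $\widetilde\Psi(u_0)$. The part of this ball inside $\mathcal U$ has a $(1/n)$-net $\mathcal N$ with $\ln|\mathcal N|=O(d\Lambda)$. Each value of $\widetilde\Psi$ has sensitivity at most $3B/n$.

For a score of sensitivity $S$, the $\epsilon'$-DP exponential mechanism (McSherry and Talwar, 2007) returns a point of $\mathcal N$ whose score is within $(2S/\epsilon')(\ln|\mathcal N|+t)$ of the minimum on $\mathcal N$, except with probability $e^{-t}$. Take $\epsilon'=\epsilon/2$ and $t=2\ln n$. Except with probability $n^{-2}$, we obtain $u_1$ with
$$\widetilde\Psi(u_1)\le\inf_{\mathcal U}\widetilde\Psi+\Delta,\qquad\Delta=O\big(d\Lambda/(\epsilon n)\big).$$
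By the triangle inequality, this implies (5). Now apply Lemma C.4 with $\epsilon/2$. The combination is $(\epsilon,\delta)$-DP, and
$$\gamma^2=\widetilde O\Big(\frac{d}{(\epsilon n)^2}+H^{1/4}\Big(\frac d{\epsilon n}\Big)^{1/2}\Big(\frac{\sqrt d}{\epsilon n}\Big)^{3/2}\Big)=\widetilde O\Big(\frac{H^{1/4}d^{5/4}}{(\epsilon n)^2}\Big).$$
Failure of the warm start adds at most $L^2/n^2$ to the expectation. ∎

### C.2 Proof of Theorem 3.3

The frequencies $\pi_r$ are private, so we estimate them first. Add Laplace noise of scale $4/(\epsilon n)$ to each $\pi_r$ and clip the result to $[\rho,1]$. The resulting vector $\tilde\pi$ is $(\epsilon/2)$-DP, and $\mathbb E\|\tilde\pi-\pi\|^2=O((\epsilon n)^{-2})$.

Let $\Phi$ be FERMI with $\tilde\pi$ in place of $\pi$. Since $0\le P_{jr}\le P_j$, the gradient of $P_{jr}^2/P_j$ is bounded. Therefore
$$\mathbb E\sup_\theta\|\nabla\Phi(\theta)-\nabla\mathrm{FERMI}(\theta)\|^2=O\big((\epsilon n)^{-2}\big).\tag{7}$$

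Following Lowy et al. (2022), define for $W\in\mathcal W=[0,\rho^{-1/2}]^{k\times l}$
$$f(\theta,W;x,s,y)=\ell(\theta,x,y)+\lambda\Big(\sum_j\mathcal F_j(x,\theta)\Big[\frac{2W_{sj}}{\sqrt{\tilde\pi_s}}-\sum_rW_{rj}^2\Big]-1\Big).$$
The average of $f$ over the data is
$$\widehat{\mathcal L}(\theta)+\lambda\Big(\sum_{j,r}\Big[\frac{2W_{rj}P_{jr}(\theta)}{\sqrt{\tilde\pi_r}}-W_{rj}^2P_j(\theta)\Big]-1\Big).$$
This is $2\lambda\mu_0$-strongly concave in $W$. Its maximizer $W_{rj}=P_{jr}/(P_j\sqrt{\tilde\pi_r})$ lies in $\mathcal W$, and its maximum is $\Phi(\theta)$.

The coefficient of $\lambda$ in $f$ is bounded, Lipschitz and smooth on $\mathbb R^d\times\mathcal W$. So Assumption C.1 holds, with $d_w=kl=O(1)$. We apply Theorem C.2 with privacy parameters $(\epsilon/2,\delta)$ and then use (7).

For part (a), take $\mathcal Z=[n]\times[k]$, where $(i,s)$ stands for the record $(x_i,s,y_i)$. Then $H=O(\ln(2n))$. Adjacent data sets exchange some $(i,s)$ for $(i,s')$, which changes $f$ by at most $2\lambda/\rho$. So the second bound of Theorem C.2 applies.

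For part (b), take $\mathcal Z=\mathcal X\times[k]\times[l]$. The first bound of Theorem C.2 always applies, and the second applies when $\ell$ is bounded. ∎

## D Proof of Theorem 3.4

### D.1 The Dimension-Free Upper Bound

The gradient of FERMI is bounded, so we may assume that $\epsilon n\ge\sqrt{\ln(1/\delta)}$. Release $\tilde\pi$ as in Appendix C.2.

Let $\mathcal S$ be the product of $n$ probability simplices on $[k]$, and let $v^*\in\mathcal S$ encode the true attributes. For $v\in\mathcal S$, put $P^v_{jr}(\theta)=\frac1n\sum_iv_{ir}\mathcal F_j(x_i,\theta)$. Let $\Phi_v$ be $\Phi$ with $P^v_{jr}$ in place of $P_{jr}$. The function $P_j$ is public, so $\Phi_v$ can be computed from $v$, $\tilde\pi$ and public data. It is $O(1)$-smooth and has initial gap $O(1)$.

Let $A_\theta$ be the linear map $v\mapsto(P^v_{jr}(\theta),\nabla P^v_{jr}(\theta))_{j,r}$. Each of its $nk$ columns has norm $O(1/n)$. So $\|A_\theta\|_F^2\le\Gamma$ for a known $\Gamma=O(1/n)$. Since $P_j\ge\mu_0$, the quotient rule gives
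$$\|\nabla\Phi_v(\theta)-\nabla\Phi(\theta)\|=O\big(\|A_\theta(v-v^*)\|\big).\tag{8}$$

Start from a fixed $v_1\in\mathcal S$. For $t=1,\dots,t_0$, do the following.

1. Find $\theta_t$ with $\|\nabla\Phi_{v_t}(\theta_t)\|^2\le1/n$, using $O(n)$ steps of gradient descent from $\theta_0$.
2. Release $b_t=A_{\theta_t}v^*+\mathcal N(0,\sigma^2I)$.
3. Set $v_{t+1}=\Pi_{\mathcal S}\big(v_t+\Gamma^{-1}A_{\theta_t}^\top(b_t-A_{\theta_t}v_t)\big)$.

Return $\theta_t$ for a uniformly random $t\in[t_0]$.

Each release has $\ell_2$-sensitivity $O(1/n)$. By composition of Gaussian mechanisms (Bun and Steinke, 2016), a variance $\sigma^2=O(t_0\ln(1/\delta)/(\epsilon n)^2)$ makes the releases jointly $(\epsilon/2,\delta)$-DP.

The projection is nonexpansive, and the operator norm of $A_{\theta_t}$ is at most $\sqrt\Gamma$. So, given the past,
$$\mathbb E\|v_{t+1}-v^*\|^2\le\|v_t-v^*\|^2-\Gamma^{-1}\|A_{\theta_t}(v_t-v^*)\|^2+\Gamma^{-1}\sigma^2.$$
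Sum over $t$ and use $\|v_1-v^*\|^2\le2n$:
$$\frac1{t_0}\sum_t\mathbb E\|A_{\theta_t}(v_t-v^*)\|^2\le\frac{2n\Gamma}{t_0}+\sigma^2=O\Big(\frac1{t_0}+\frac{t_0\ln(1/\delta)}{(\epsilon n)^2}\Big).$$
Take $t_0=\lceil\epsilon n/\sqrt{\ln(1/\delta)}\rceil$, and apply (8) and (7). ∎

### D.2 The Lower Bound

Let $g=\lceil1/\epsilon\rceil$ and $d'=\min\{d,\lfloor n/(64g)\rfloor\}$. Then $d'=\Omega(\min\{d,\epsilon n\})$. Take $k=l=2$, $\lambda=1$, and features in $\{\pm\mathbf e_0,\dots,\pm\mathbf e_d\}\subset\mathbb R^{d+1}$. Define
$$\ell(\theta,x,y)=\sqrt{1+\|\theta\|^2},\qquad\mathcal F_1(x,\theta)=1-\mathcal F_2(x,\theta)=\tfrac12+\tfrac14\tanh\langle x,(1,\theta)\rangle.$$

For $b\in\{\pm1\}^{d'}$, we build a data set from $n/2$ pairs of people. In a pair of type $x$, one person has feature $x$ and attribute 1, and the other has feature $-x$ and attribute 2. Use $g$ pairs of type $b_j\mathbf e_j$ for each $j\in[d']$, and $n_0=n/2-gd'$ pairs of type $\mathbf e_0$. Give everyone the same label, and order the people so that their features do not depend on $b$. Flipping $b_j$ then changes exactly $2g$ attributes. Assumption 2.2 holds with $\theta_0=0$.

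We have $\pi_r=P_j=1/2$, $P_{11}=P_{22}=\frac14+c(\theta)$ and $P_{12}=P_{21}=\frac14-c(\theta)$, where
$$c(\theta)=\frac1{4n}\Big(n_0\tanh1+g\sum_{j\le d'}b_j\tanh\theta_j\Big)\in\Big[\frac1{16},\frac18\Big].$$
Hence $\mathrm{FERMI}(\theta)=\sqrt{1+\|\theta\|^2}+16c(\theta)^2$. For $j\le d'$,
$$\partial_j\mathrm{FERMI}(\theta)=\frac{\theta_j}{\sqrt{1+\|\theta\|^2}}+\frac{8g\,c(\theta)}{n}\,b_j\tanh'\theta_j.$$
The gradient of the penalty has norm at most $g\sqrt{d'}/n\le1/64$. So if $\|\theta\|>1$, the full gradient has norm at least $1/2$. If $\|\theta\|\le1$ and $b_j\theta_j\ge0$, the two terms above do not cancel, and $|\partial_j\mathrm{FERMI}(\theta)|\ge g/(5n)$. In both cases,
$$\|\nabla\mathrm{FERMI}(\theta)\|^2\ge\Big(\frac g{5n}\Big)^2\,\#\{j\le d':b_j\theta_j\ge0\}.\tag{9}$$

Let $b'$ be $b$ with coordinate $j$ flipped. Since $2g\epsilon\le4$, group privacy gives, for every event $E$,
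$$\mathbb P_{b'}(E)\le e^4\,\mathbb P_b(E)+2ge^4\delta\le e^4\,\mathbb P_b(E)+\tfrac12.$$
At least one of $b_j\hat\theta_j\ge0$ and $b_j'\hat\theta_j\ge0$ always holds. Therefore
$$\mathbb P_b(b_j\hat\theta_j\ge0)+\mathbb P_{b'}(b_j'\hat\theta_j\ge0)\ge e^{-4}/2.$$
For uniformly random $b$, the expected count in (9) is thus at least $e^{-4}d'/4$. So for some $b$,
$$\mathbb E\|\nabla\mathrm{FERMI}(\hat\theta)\|^2=\Omega\Big(\frac{d'g^2}{n^2}\Big)=\Omega\Big(\frac{\min\{d,\epsilon n\}}{(\epsilon n)^2}\Big).\qquad∎$$
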